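\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Universal Approximation\\ with Narrow Certified Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every continuous function can be approximated by a neural network on which interval bound propagation is almost exact. The known constructions, however, become wider as the accuracy increases. We show that for $m$ inputs and $d$ outputs, width $m+d+1$ suffices for every non-affine piecewise $C^2$ activation. Width $m+d$ suffices for leaky ReLU, and for all these activations if $m=1$. We also prove that monotone activations need width at least $\max(m,d)+1$. This determines the minimum width in two basic cases: (i) it is $m+1$ for scalar functions and leaky ReLU, the same as without certification, \emph{and} (ii) it is $d+1$ for one input and every monotone activation in our class, including ReLU. The lower bound also shows that certified approximation can require strictly wider networks than uniform approximation.
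\end{abstract}

\section{Introduction}

Interval bound propagation is among the cheapest ways to certify the robustness of a neural network, and it underlies many certified training methods \citep{diffai,ibp}. It is also very imprecise on most networks. \citet{bmv} proved that this imprecision can be avoided: every continuous function has a ReLU approximation whose interval bounds are close to the range of the function on all boxes at once. \citet{wang} extended their theorem to a class of activations that they call squashable.

Both constructions place one bump function for each of many grid boxes side by side, so their width is unbounded. In contrast, deep networks of fixed width are universal approximators in the classical sense \citep{hanin,kidger}. Since width is known to help certified training \citep{mao}, we ask: \emph{how wide must a network be if its approximation has to be certified?}

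Let $\Gamma\subset\RR^m$ be compact and $f\colon\Gamma\to\RR^d$ continuous. Write $n^\sharp(B)$ for the result of propagating a box $B$ through a network $n$. We say that $n$ is a \emph{$\delta$-certified approximation} of $f$ if, for all boxes $B\subseteq\Gamma$ and all $j$,
\begin{equation}\label{eq:main}
[l_j+\delta,u_j-\delta]\subseteq n^\sharp(B)_j\subseteq[l_j-\delta,u_j+\delta],
\qquad l_j=\min f_j(B),\quad u_j=\max f_j(B).
\end{equation}
This is the guarantee of \citet{bmv}. Let $w_\sigma(m,d)$ be the least $w$ such that, for all $\Gamma$, $f$ and $\delta>0$, it is achieved by a network with activation $\sigma$ and width at most $w$.

We call $\sigma$ \emph{admissible} if it is continuous, piecewise $C^2$ and not affine. It has a \emph{leaky corner} if at some point its one-sided derivatives are different, nonzero and of the same sign. Leaky ReLU and SELU have leaky corners.

\begin{theorem}[Narrow Interval-Certified Approximation]\label{thm:main}
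Let $\sigma$ be admissible and $m,d\ge1$.
\begin{enumerate}
\item[(i)] We have $w_\sigma(m,d)\le m+d+1$.
\item[(ii)] If $\sigma$ has a leaky corner, or if $m=1$, then $w_\sigma(m,d)\le m+d$.
\item[(iii)] If $\sigma$ is monotone, then $w_\sigma(m,d)\ge\max(m,d)+1$.
\end{enumerate}
In particular, for monotone admissible $\sigma$,
\[
w_\sigma(1,d)=d+1\qquad\text{and}\qquad m+1\le w_\sigma(m,1)\le m+2,
\]
and $w_\sigma(m,1)=m+1$ if $\sigma$ also has a leaky corner.
\end{theorem}

For ReLU and $d=1$, part (i) is the theorem of \citet{bmv} with the width reduced to $m+2$. Affine activations give only affine networks. Part (i) therefore also characterizes the piecewise $C^2$ activations for which certified approximation is possible. They include GELU, the sine and all polynomials of degree at least two.

\paragraph{What certification costs}
For scalar functions, uniform approximation with a monotone activation already needs width $m+1$ \citep{johnson}. Certification thus costs at most one neuron per layer, and nothing for leaky ReLU. With many outputs there is a provable cost. If $d\ge2m+1$, leaky ReLU networks of width $d$ approximate every continuous function uniformly \citep{hwang}. By (iii), there is a function that they cannot approximate certifiably, however deep they are.

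\paragraph{Scope of the result}
Our networks are very deep and use weights of very different magnitudes, and we make no claim about training them. We also do not determine $w_\sigma$ in all cases. For ReLU and $m\ge2$ we leave open whether $w_\sigma(m,1)$ is $m+1$ or $m+2$, and our bounds do not meet when $m,d\ge2$.

\paragraph{Narrow universal approximation is insufficient}
The width $m+1$ construction of \citet{hanin} keeps the input in $m$ neurons and updates one more neuron using identities such as $\max(t,x)=x+\max(t-x,0)$. For $t=1$ and $x\in[0,1]$ the value is always $1$, but interval analysis of the right side returns $[0,2]$. We show that no choice of weights makes ReLU networks of this form certifiably universal for $m\ge2$ (Proposition~\ref{prop:pinwheel}).

\section{Related work}

After \citet{bmv}, the most general result over the reals that we know is that of \citet{wang}. It assumes that a bounded, non-constant monotone function can be built exactly from the activation, which excludes polynomials. \citet{float} prove a floating-point version in which the interval bounds are exact. These works do not study minimum width. Evaluating the sums in the ReLU construction of \citet{wang} one term at a time would give width $m+d+O(1)$. Our contributions are the sharp constants, the lower bound and the class of activations.

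On the negative side, \citet{limits} show that interval analysis of ReLU networks cannot be made exact in general, and that one hidden layer is insufficient. \citet{relax} compare convex relaxations, and show that monotone piecewise linear functions of one variable have ReLU encodings with exact interval bounds.

\paragraph{Minimum Width of Neural Networks}
For uniform approximation, ReLU networks need width between $m+1$ and $m+d$ \citep{hanin}. \citet{johnson} extended the lower bound to activations that are limits of injective functions. \citet{kidger} gave the upper bounds $m+d+1$ and $m+d+2$ for broad classes of non-polynomial and polynomial activations, respectively. The lower bound $d+1$ is known for $m<d\le2m$ \citep{park,kim}. It fails for leaky ReLU when $d>2m$ \citep{hwang}, and this is the range in which Theorem~\ref{thm:main}(iii) is new. Recent work relates the classical problem to immersions of projective spaces \citep{chu}.

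We use several existing ideas. Treating neurons as registers is due to \citet{hanin} and \citet{kidger}, and running through all boxes of a grid is due to \citet{bmv}. Leaky ReLU networks of width one are known to approximate increasing functions \citep{duan,hwang}, and \citet{duan} view narrow networks as discretized flows. Other activations have been used at width one to emulate ReLU \citep{kim} and step functions \citep{shin}. Our treatment of one input uses the crimps and end folds of one-dimensional paper folding \citep{arkin}; see also \citet{young} for factorizations of interval maps. One step of our lower bound is the argument of \citet{roberts} on the boxicity of complete multipartite graphs.

\section{Background}

We now fix the network model and the properties of interval analysis that we use.

\paragraph{Networks}
A \emph{$\sigma$-network} is a composition $n=A_L\circ\sigma\circ\dots\circ\sigma\circ A_0$, where the $A_k$ are affine and the continuous function $\sigma$ acts on each coordinate. There are no skip connections. The \emph{width} is the largest dimension of a hidden layer. A \emph{chain} is a network $\RR\to\RR$ of width at most one. We say that $\sigma$ \emph{emulates} $g\colon\RR\to\RR$ if $g$ is a locally uniform limit of $\sigma$-chains. We write $R(z)=\max(z,0)$. Piecewise $C^2$ means $C^2$ outside a locally finite set of breakpoints, at which the first two derivatives have finite one-sided limits.

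\paragraph{Interval Analysis}
A \emph{box} is a product of compact intervals, which may be points. If $g$ is affine or acts separately on each coordinate, $g^\sharp(B)$ is the smallest box containing $g(B)$. The transformer $n^\sharp$ is the composition of the transformers of the layers. It is sound, $n(B)\subseteq n^\sharp(B)$, monotone under inclusion, and exact on points. For a chain it is exact on every interval. Merging two consecutive affine maps can only shrink the result, since $(A\circ A')^\sharp(B)\subseteq A^\sharp(A'^\sharp(B))$. In \eqref{eq:main}, an interval with reversed endpoints is empty.

A \emph{grid box} is a box in $[0,M]^m$ with integer endpoints. For a function $F$ on $\{0,\dots,M\}^m$ and a grid box $B$, we write $F(B)$ for the set of values at the integer points of $B$.

\section{Proving Narrow Interval-Certified Approximation}

We first prove the upper bounds and then the lower bound. Proofs not given here are in Appendix~\ref{app}.

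The construction rests on two observations: (i) it is enough to obtain exact bounds for an integer-valued function on grid boxes, and (ii) a single neuron can both store a partial result and test a box, if one of its values is reserved for the test. We describe the construction by programs.

\begin{definition}[program]
A \emph{gate} applies a continuous function to one coordinate and leaves the others unchanged. A \emph{program with $r$ registers} is a composition $P$ of gates and affine maps between spaces of dimension at most $r$. Its transformer $P^\sharp$ is the composition of their transformers. A \emph{ReLU program} uses only the gate $R$. A \emph{monotone gate} is a gate whose function is nondecreasing and piecewise linear.
\end{definition}

The next three lemmas turn programs into networks.

\begin{lemma}[compilation]\label{lem:compile}
Let $P$ be a program with $r$ registers and $d$ outputs, and let $\sigma$ be admissible and emulate all its gates. For every finite set of boxes and every $\epsilon>0$ there is a $\sigma$-network $n$ of width at most $r$ with $n^\sharp(B)\subseteq P^\sharp(B)+[-\epsilon,\epsilon]^d$ for all these boxes $B$.
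\end{lemma}

\begin{lemma}[ReLU gates]\label{lem:relu}
Every admissible activation emulates $R$.
\end{lemma}

\begin{lemma}[monotone gates]\label{lem:monotone}
Let $\psi$ be a monotone gate.
\begin{enumerate}
\item[(a)] Every admissible activation with a leaky corner emulates $\psi$.
\item[(b)] For every compact interval $J$ there is a ReLU program $P$ with two registers such that $P^\sharp(I)=\psi(I)$ for all intervals $I\subseteq J$.
\end{enumerate}
\end{lemma}

We can now give the main construction.

\begin{lemma}[one register per output]\label{lem:grid}
For every $F\colon\{0,\dots,M\}^m\to\ZZ$ there is a program $P$ with $m+1$ registers and monotone gates such that, for all grid boxes $B$,
\[
P^\sharp(B)=B\times[\min F(B),\max F(B)].
\]
\end{lemma}

\begin{proof}
By adding a constant, which we subtract at the end, assume $F\ge2$. The first $m$ registers hold $x$ throughout. The last register $y$ starts at $0$. We specify gates on the integers and interpolate linearly.

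For $\theta\in\{0,\dots,M\}$ define the monotone gate
\[
\psi_\theta(k)=\begin{cases}0&\text{if }k<M+1+\theta,\\ \lfloor k/(M+1)\rfloor&\text{otherwise.}\end{cases}
\]
For integers $y\ge0$ and $0\le t\le M$, the update $y\leftarrow\psi_\theta((M+1)y+t)$ changes $y$ only when $y=1$ and $t<\theta$, and then it sets $y$ to $0$. We call this update the \emph{test} $t\ge\theta$.

Go through all grid boxes $C=[c,c']$ in order of nonincreasing value $v(C):=\min F(C)$. For each of them, do the following.
\begin{enumerate}
\item Set $y\leftarrow\max(y,1)$.
\item For each $i$, apply the tests $x_i\ge c_i$ and $M-x_i\ge M-c_i'$.
\item Apply the gate that sends $y\le0$ to $0$ and $y\ge1$ to $\max(y,v(C))$.
\end{enumerate}

Propagate a grid box $B=[a,b]$. All updates are nondecreasing in $y$ and $t$. So the lower endpoint of $y$ is updated using the lower endpoints of the tested quantities, and the upper endpoint using their upper endpoints.

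By induction, before the round for $C$ each endpoint is either $0$ or at least $v(C)\ge2$. In the second case the round leaves it unchanged. In the first case it becomes $v(C)$ if it passes all $2m$ tests, and returns to $0$ otherwise. The lower endpoint passes exactly when $a_i\ge c_i$ and $b_i\le c_i'$ for all $i$, that is, when $B\subseteq C$. The upper endpoint passes exactly when $b_i\ge c_i$ and $a_i\le c_i'$ for all $i$, that is, when $B\cap C\ne\emptyset$. The final endpoints are therefore
\[
\max_{C\supseteq B}v(C)=\min F(B)
\qquad\text{and}\qquad
\max_{C\cap B\ne\emptyset}v(C)=\max F(B).
\]
The second equality holds because intersecting grid boxes share a grid point, and each grid point is a grid box.
\end{proof}

With ReLU, the monotone gates cost one more register. For a single input we can save it by overwriting the input.

\begin{lemma}[one input]\label{lem:oneinput}
Let $F\colon\{0,\dots,M\}\to\ZZ$ satisfy $|F(k+1)-F(k)|\le1$ for all $k$. There is a ReLU program $P$ with two registers such that $P^\sharp(I)=[\min F(I),\max F(I)]$ for all grid intervals $I$.
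\end{lemma}

The proof factors $F$ into monotone maps and maps with two turning points. At a peak, interval analysis has to produce a minimum of two endpoint values, and at a valley a maximum. Each can be imitated by a sum on an exponential scale, but the two scales run in opposite directions. We convert one scale into the other while transferring the content of one register to the other, one level at a time.

\begin{theorem}[upper bounds]\label{thm:upper}
For admissible $\sigma$ we have $w_\sigma(m,d)\le m+d+1$. If $\sigma$ has a leaky corner or $m=1$, then $w_\sigma(m,d)\le m+d$.
\end{theorem}

\begin{proof}
Let $\eta=\delta/3$. Extend $f$ to a cube by the Tietze theorem. Translating and scaling the input does not affect interval analysis. By uniform continuity we may thus assume that the cube is $[0,M]^m$ and that $\|f(x)-f(x')\|_\infty\le\eta$ whenever $\|x-x'\|_\infty\le1$. On the grid put $F_j=\lfloor f_j/\eta\rfloor$. Its values at adjacent grid points differ by at most one.

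Apply Lemma~\ref{lem:grid} to $F_1,\dots,F_d$ in turn, and then discard $x$. This gives a program $P$ with $m+d$ registers and monotone gates such that $P^\sharp(B)_j=[\min F_j(B),\max F_j(B)]$ on grid boxes. If $\sigma$ has a leaky corner, it emulates these gates. In general, Lemma~\ref{lem:monotone}(b) replaces them by ReLU gates at the cost of one reusable register, and $\sigma$ emulates those by Lemma~\ref{lem:relu}. If $m=1$, we use this ReLU program only for $F_1,\dots,F_{d-1}$, which takes $d+1$ registers. We then compute $F_d$ by Lemma~\ref{lem:oneinput} in the input register and the spare register.

In each case, compile the program for all grid boxes with $\epsilon=1$, and multiply the output by $\eta$. We obtain a network $n$ of the claimed width.

Let $B\subseteq\Gamma$ be a box and $\bar B$ the smallest grid box containing it. Each point of $\bar B$ is within distance one of $B$, so $\eta F_j(\bar B)\subseteq[l_j-2\eta,u_j+\eta]$. Hence
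\[
n^\sharp(B)_j\subseteq n^\sharp(\bar B)_j\subseteq[l_j-3\eta,u_j+2\eta],
\]
which gives the right inclusion of \eqref{eq:main}. Applied to points, it gives $|n_j-f_j|\le\delta$ on $\Gamma$. By soundness, $n^\sharp(B)_j$ then contains a value at most $l_j+\delta$ and a value at least $u_j-\delta$. This is the left inclusion.
\end{proof}

We turn to the lower bound $d+1$. We construct a curve in $\RR^d$ and finitely many inequalities between interval bounds that hold at the output of any certified approximation. We show that at width $d$ they pass from each layer to the preceding one, although they cannot hold in the first layer.

\begin{definition}[woven curve]\label{def:curve}
Let $d\ge2$. Choose pairwise disjoint closed intervals $W_{i,\ell}\subset[0,1]$ for $1\le i\le d$ and $\ell\in\{-2,0,2\}$. We call $W_{i,\ell}$ a \emph{wall of type $i$}. Inside it choose pairwise disjoint nondegenerate closed intervals, called \emph{rods}, one for each \emph{direction} $j\ne i$ and each choice of signs $(s_k)_{k\ne i,j}$ in $\{-1,1\}$. On this rod let
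\[
f_i=\ell,\qquad f_k=s_k\quad(k\ne i,j),\qquad f_j\text{ increase linearly from $-3$ to $3$}.
\]
Extend $f$ to a continuous piecewise linear curve $[0,1]\to[-3,3]^d$ with $f_i=\ell$ on all of $W_{i,\ell}$. The endpoints of rods are called \emph{tips}.

Let $\mathcal T_j$ consist of the walls of type $j$, the rods of direction other than $j$, and the tips of rods of direction $j$. On each $T\in\mathcal T_j$ the function $f_j$ is a constant integer $f_j(T)$. Let $\mathcal P_j$ be the set of pairs $(S,T)\in\mathcal T_j^2$ such that $f_j(S)<f_j(T)$ and at least one of $S,T$ is a wall of type $j$.
\end{definition}

\begin{definition}[locked state]
A \emph{state} $Z$ maps closed intervals in $[0,1]$ to boxes in $\RR^d$, is monotone under inclusion, and maps each point $x$ to a point $z(x)$. Its \emph{gaps} are
\[
\Delta_j(S,T)=\min Z(T)_j-\max Z(S)_j.
\]
It is \emph{aligned} if $\Delta_j(S,T)>0$ for all $j$ and all $(S,T)\in\mathcal P_j$. It is \emph{locked} if it becomes aligned after permuting the coordinates and changing their signs.
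\end{definition}

\begin{lemma}\label{lem:lock}
Let $Z$ be a state and $A\colon\RR^d\to\RR^d$ affine. If $A^\sharp\circ Z$ is locked, then $Z$ is locked, and $Z(W)\cap Z(W')\ne\emptyset$ for any walls $W,W'$ of different types.
\end{lemma}

\begin{proof}
By permuting and negating components of $A$, assume that $A^\sharp\circ Z$ is aligned. Let $(a_{ji})$ be the matrix of $A$, and let $\Delta_i$ denote the gaps of $Z$. Alignment says that
\begin{equation}\label{eq:gap}
0<\sum_{i:\,a_{ji}\ge0}a_{ji}\,\Delta_i(S,T)+\sum_{i:\,a_{ji}<0}|a_{ji}|\,\Delta_i(T,S)
\qquad\text{for }(S,T)\in\mathcal P_j.
\end{equation}

\emph{Step 1: walls of different types meet.}
Let $W,W'$ have types $i\ne j$, and put $y(x)=A(z(x))$. Given $s\in\{-1,1\}^d$, choose tips $p\in W$ and $q\in W'$ with
\[
f_j(p)=3s_j,\qquad f_i(q)=-3s_i,\qquad f_k(p)=s_k=-f_k(q)\quad(k\ne i,j).
\]
Then $s_k(y_k(p)-y_k(q))>0$ for every $k$. For $k=j$ this follows from alignment by comparing $p$ with $W'$, and for $k=i$ by comparing $q$ with $W$. For the other $k$, compare the rods of $p$ and $q$ with $W_{k,0}$.

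These $2^d$ differences $y(p)-y(q)$ meet every open orthant, so every nonzero linear functional is positive on one of them. Hence they span $\RR^d$ and have $0$ in their convex hull. It follows that $(a_{ji})$ is invertible and that a convex combination of the differences $z(p)-z(q)$ vanishes. Since boxes are convex, $Z(W)\cap Z(W')\ne\emptyset$.

\emph{Step 2: the matrix is diagonally dominant.}
By \eqref{eq:gap}, two walls of the same type have disjoint intervals in some coordinate of $Z$. Suppose coordinate $k$ separates two walls of type $i$ in this way. By Step 1, the $k$-th interval of every wall of another type contains the gap between them. So coordinate $k$ separates no two walls of another type. As there are $d$ types and $d$ coordinates, we can permute the coordinates of $Z$ so that walls of type $j$ are separated by coordinate $j$ and by no other. We also change signs so that $a_{jj}\ge0$.

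Apply \eqref{eq:gap} to two consecutive walls of type $j$. The terms with $i\ne j$ are nonpositive. Hence $a_{jj}>0$ and
\[
\gamma_j:=\min\{\Delta_j(W_{j,-2},W_{j,0}),\ \Delta_j(W_{j,0},W_{j,2})\}>0.
\]
For $i\ne j$, the $i$-th interval of a wall of type $j$ meets those of $W_{i,-2}$ and $W_{i,2}$. It thus contains the interval between them, which has length at least $2\gamma_i$. So $\Delta_i(S,T)\le-2\gamma_i$ for any two walls $S,T$ of type $j$. Using \eqref{eq:gap} for the pair that attains $\gamma_j$, we get
\begin{equation}\label{eq:dominant}
a_{jj}\gamma_j>2\sum_{i\ne j}|a_{ji}|\gamma_i.
\end{equation}

\emph{Step 3: all required gaps are positive.}
Let $t$ be the maximum of $-\Delta_j(S,T)/\gamma_j$ over all $j$ and $(S,T)\in\mathcal P_j$. We must show $t<0$, so suppose $t\ge0$. We claim that tips $p,q$ satisfy
\begin{equation}\label{eq:tips}
z_i(p)-z_i(q)\le2t\gamma_i
\end{equation}
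if $f_i(q)=3$ and $f_i(p)\le2$, and also if $f_i(p)=-3$ and $f_i(q)\ge-2$. Consider the first case. Since $(W_{i,2},q)\in\mathcal P_i$, we have $\max Z(W_{i,2})_i\le z_i(q)+t\gamma_i$. If $f_i(p)=2$, then $p\in W_{i,2}$. Otherwise $p$ lies in some $S$ with $(S,W_{i,2})\in\mathcal P_i$, namely its rod or $p$ itself. Either way, $z_i(p)\le\max Z(W_{i,2})_i+t\gamma_i$, and the claim follows. The second case is symmetric, using $W_{i,-2}$.

Now let $(S,T)\in\mathcal P_j$ attain $t$, and let $i\ne j$. One of $S,T$ is a wall of type $j$, and so contains tips with $f_i=3$ and with $f_i=-3$. The other contains a tip with $f_i\le2$ and a tip with $f_i\ge-2$, possibly the same one. By \eqref{eq:tips}, both $\Delta_i(S,T)$ and $\Delta_i(T,S)$ are at most $2t\gamma_i$. Then \eqref{eq:gap} and \eqref{eq:dominant} give the contradiction
\[
0<-t\Big(a_{jj}\gamma_j-2\sum_{i\ne j}|a_{ji}|\gamma_i\Big)\le0.\qedhere
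\]
\end{proof}

\begin{theorem}[lower bound]\label{thm:lower}
If $\sigma$ is continuous and monotone, then $w_\sigma(m,d)\ge\max(m,d)+1$.
\end{theorem}

\begin{proof}
Replacing $\sigma$ by $-\sigma$ if necessary, assume that it is nondecreasing. We take $\delta=\frac14$.

The bound $m+1$ is the classical one \citep{johnson}, and we recall the argument. Suppose that an output of a network of width at most $m$ is within $\frac14$ of $\|x\|_\infty$ on $[-1,1]^m$. Pad the hidden layers to width $m$. Perturb the weights so that the square matrices are invertible and the output weights are nonzero, and replace $\sigma(z)$ by $\sigma(z)+\epsilon z$. For small perturbations the error stays below $\frac13$, so the output attains its minimum over the cube at an interior point. But it is a non-constant affine function of a continuous injection $\RR^m\to\RR^m$. By invariance of domain it is an open map, a contradiction.

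It remains to prove the bound $d+1$ for $d\ge2$. By fixing all inputs but one, assume $m=1$. Suppose that $n$ has width at most $d$ and is a $\frac14$-certified approximation of the woven curve. Pad all hidden layers to width $d$. The interval bounds before and after each activation are states, and the output state is aligned by \eqref{eq:main}.

If $\sigma^\sharp\circ Z$ is locked, then so is $Z$, because $\sigma(u)<\sigma(l)$ implies $u<l$. Together with Lemma~\ref{lem:lock}, backward induction shows that $A_0^\sharp$ is locked. In particular $A_0\colon\RR\to\RR^d$ is not constant, so $A_0^\sharp$ maps disjoint intervals to disjoint boxes. But by Lemma~\ref{lem:lock}, applied with the identity map, it sends walls of different types to intersecting boxes.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove Theorem~\ref{thm:main}. We end with two limits on extending it. The first shows that, for ReLU, the extra neuron cannot be removed by a construction that keeps the input unchanged. The second shows that the regularity assumption on $\sigma$ cannot simply be dropped, although every continuous non-polynomial activation is universal in the classical sense \citep{leshno}.

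\begin{proposition}\label{prop:pinwheel}
Let $m\ge2$. Some continuous scalar function on a cube has no $\frac12$-certified approximation of the form
\[
t_0=0,\qquad t_k=R(\alpha_kt_{k-1}+\mu_k(x)),\qquad n(x)=\alpha t_L+\mu(x),
\]
where $\alpha,\alpha_k\in\RR$, the functions $\mu,\mu_k$ are affine, and $L$ is arbitrary.
\end{proposition}

\begin{proposition}\label{prop:rough}
There is a continuous non-polynomial $\sigma$ with $w_\sigma(1,1)=\infty$.
\end{proposition}

\section{Conclusion}

We showed that interval-certified approximation is possible at width $m+d+1$ for every non-affine piecewise $C^2$ activation. We determined the minimum width for scalar leaky ReLU networks, and for one input with any monotone activation in this class. In the scalar leaky ReLU case certification needs no additional width, while for many outputs it provably does. Whether scalar ReLU networks need width $m+2$ for some $m$, and whether width $m+d$ is always necessary for monotone activations, remain open.

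\appendix

\section{Proofs for the Narrow Interval-Certified Approximation}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
Choose $x_0$ with $\sigma'(x_0)\ne0$. The chains
\begin{equation}\label{eq:identity}
e_h(z)=\frac{\sigma(x_0+hz)-\sigma(x_0)}{h\,\sigma'(x_0)}
\end{equation}
converge locally uniformly to the identity as $h\to0$. Their iterates approximate the identity with any prescribed number of layers.

Replace each gate by parallel chains of equal length: one approximating the gate function, and approximations of the identity on the other registers. On such a block, interval analysis returns the exact image in each coordinate. If $g_k\to g$ locally uniformly and intervals $I_k$ converge to $I$, then $g_k(I_k)\to g(I)$, where convergence of intervals means convergence of endpoints. Affine transformers are continuous as well. By induction along the program, the output box therefore converges to $P^\sharp(B)$ for each $B$ as the approximations improve. Merging consecutive affine maps gives a $\sigma$-network of width at most $r$ and can only shrink the output.
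\end{proof}

In the next two proofs, $\mathcal S$ is the class of functions on compact intervals that are uniform limits of $\sigma$-chains. It contains the affine maps and is closed under uniform limits. It is also closed under composition: approximate the outer function first, and then the inner one. A function on a larger domain is said to be in $\mathcal S$ if its restrictions to compact intervals are.

\begin{proof}[Proof of Lemma~\ref{lem:relu}]
\emph{Case 1: the one-sided derivatives of $\sigma$ differ at some point $x_0$.}
Take the limit of $(\sigma(x_0+hz)-\sigma(x_0))/h$ as $h\downarrow0$. After a reflection and a scaling, we find that $\mathcal S$ contains a function $v$ with $v(z)=z$ for $z\ge0$ and $v(z)=\rho z$ for $z<0$, where $-1\le\rho<1$. If $\rho\ge0$, the iterates of $v$ converge to $R$.

If $\rho<0$, the map $v_c(z)=c+v(z-c)$ fixes $[c,\infty)$ and sends $[c-\epsilon,c]$ into $[c,c+\epsilon]$. On $[-K,K]$, with $K/\epsilon$ an integer, apply $v_c$ for $c=-K+\epsilon,-K+2\epsilon,\dots,0$. After the step for $c$, inputs $z\ge c$ are unchanged and all other inputs have been mapped into $[c,c+\epsilon]$. The result is within $\epsilon$ of $R$.

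\emph{Case 2: $\sigma$ is $C^1$.} We proceed in three steps.

First, $\mathcal S$ contains $1/z$ on $(0,\infty)$. Since $\sigma$ is not affine, there is a point that is not a breakpoint and at which $\sigma'\sigma''\ne0$. At this point the chains \eqref{eq:identity} satisfy $e_h(z)=z+\beta hz^2+o(h)$ locally uniformly, with $\beta\ne0$. For $h=1/(\beta k)$, the $k$-th iterate of $e_h$ is an Euler scheme for $\dot z=z^2$ over unit time, with error $o(1/k)$ per step. It converges to $z/(1-z)$ uniformly on compact subsets of $(-\infty,1)$. Affine changes of variable give $1/z$.

Second, we construct an increasing function $H\in\mathcal S$ on $[0,\infty)$ with
\begin{equation}\label{eq:H}
H(0)=0,\qquad H(z)=z-1+o(1)\quad(z\to\infty).
\end{equation}
Let $J$ be a component of $\{\sigma'\ne0\}$. Negating $\sigma$ if necessary, assume $\sigma'>0$ on $J$, and put $\varphi=(\sigma')^{-1/2}$. This function is not concave. Indeed, it tends to infinity at any finite endpoint of $J$, and a positive concave function on all of $\RR$ is constant.

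So $\varphi$ falls below its chord on some $[p,q]\subset J$. Lower the chord until it supports the graph from below, at a point $x_0\in(p,q)$. The left tangent $\lambda$ of $\varphi$ at $x_0$ has slope at most that of the chord. Hence $\lambda\le\varphi$ on $[x_0,q]$ and $\lambda(q)<\varphi(q)$. Take $x_1=q$ if $\lambda(q)>0$, and otherwise take $x_1$ just left of the zero of $\lambda$. Then $0<\lambda\le\varphi$ on $[x_0,x_1]$ and $\lambda(x_1)<\varphi(x_1)$, so
\[
\sigma(x_1)-\sigma(x_0)=\int_{x_0}^{x_1}\varphi^{-2}<\int_{x_0}^{x_1}\lambda^{-2}.
\]
This inequality and the positivity of $\lambda$ persist if we move $x_0$ slightly to the left and take the tangent there. We may thus assume that $x_0$ is not a breakpoint.

Normalize so that $x_0=0$, $\sigma(0)=0$ and $\sigma'(0)=1$, and write $\lambda(x)=1+\tau x$. Then
\[
\sigma(x)=x-\tau x^2+o(x^2)\qquad\text{and}\qquad 0<\sigma(x_1)<\frac{x_1}{1+\tau x_1}.
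\]
For $z\ge a:=1/x_1$ put $g(z)=1/\sigma(1/z)-\tau$. This function is increasing and lies in $\mathcal S$. The last display gives $g(z)-z\to0$ as $z\to\infty$, and $b:=g(a)-a>0$. So $H(z)=(g(a+bz)-g(a))/b$ satisfies \eqref{eq:H}.

Third, let $H^k$ be the $k$-th iterate of $H$. We show that $H^k(kz)/k\to R(z-1)$ for $z\ge0$. Fix $z>1$ and $0<\epsilon<(z-1)/2$. For large $k$ we have $|H(s)-s+1|\le\epsilon$ for all $s\ge k(z-1)/2$. By induction the first $k$ iterates of $kz$ stay in this range, and so $|H^k(kz)/k-(z-1)|\le\epsilon$. For $0\le z\le1$, convergence to $0$ follows from monotonicity and $H(0)=0$. Monotone functions that converge pointwise to a continuous function converge uniformly on compact intervals. Hence $R\in\mathcal S$ on $[-1,\infty)$, and by scaling on all of $\RR$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
(a) Rescaling at the leaky corner shows that $\mathcal S$ contains the function $L_\rho$ equal to $z$ for $z\le0$ and to $\rho z$ for $z\ge0$, for some positive $\rho\ne1$. It also contains $L_{1/\rho}(z)=-L_\rho(-z)/\rho$. Composing translates of these functions and affine maps gives every continuous function with finitely many linear pieces whose slopes are integer powers of $\rho$. Such functions interpolate any strictly increasing finite data: between two nodes, use one slope below and one above the average slope. Interpolating $\psi(z)+\epsilon z$ on a fine partition and letting $\epsilon\to0$ proves the claim.

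(b) For $c\le c'$ and $\rho>0$, the map
\[
z\mapsto c-R(c-z)+\rho R(z-c')
\]
is a ReLU program with two registers. Interval analysis is exact for it, since both non-constant summands are nondecreasing chains. With $\rho=1$ it collapses $[c,c']$ to a point. With $c=c'$ it multiplies the slope to the right of $c$ by $\rho$. Collapse the intervals in $J$ on which $\psi$ is constant, then adjust the slopes, and finish with an affine map. Each of these steps maps intervals to their exact images, and hence so does the composition.
\end{proof}

For an integer $K\ge1$, define the \emph{crimp}
\[
N_K(x)=\begin{cases}x&\text{if }x\le K,\\2K-x&\text{if }K\le x\le2K,\\x-2K&\text{if }x\ge2K.\end{cases}
\]

\begin{lemma}[crimp]\label{lem:crimp}
For every integer $M\ge2K$ there is a ReLU program $P$ with two registers such that $P^\sharp(I)=N_K(I)$ for all intervals $I\subseteq[-M,M]$ with integer endpoints.
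\end{lemma}

\begin{proof}
Write $N_K=K-D+E$, where
\[
D(x)=\begin{cases}K-x&\text{if }x\le K,\\ \min(x-K,K)&\text{if }x\ge K,\end{cases}
\qquad E(x)=R(x-2K).
\]
For $I=[a,b]$, superscripts $-$ and $+$ denote the minimum and maximum of these functions on $I$, or the endpoints of a register. On the integers define $\phi(k)=k$ for $k\le0$ and $\phi(k)=4^k$ for $k\ge1$. For $1\le j\le K+M$ put $c_j=\phi(K-j+1)-\phi(K-j)>0$. Let $Q=4\sum_jc_j$ and $\epsilon=4^{-M}$.

\emph{Encoding.} By Lemma~\ref{lem:monotone}(b), we can apply the monotone gate whose values at integers are
\[
z(x)=\begin{cases}1-Q^{D(x)}&\text{if }x\le K,\\ Q^{D(x)}-1+\epsilon\,\phi(E(x))&\text{if }x\ge K.\end{cases}
\]
Next compute $(p,q)=(R(-z),R(z))$, and then
\[
(y,t)=\big(1+p+q,\ R(q-Q^K+1)/\epsilon\big).
\]
Since $t$ is obtained from $z$ by a nondecreasing chain, $t^\pm=\phi(E^\pm)$. Also $y^-=1+p(b)+q(a)$ and $y^+=1+p(a)+q(b)$. Using $0\le\epsilon\phi(E)\le1$, we get
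\begin{equation}\label{eq:code}
Q^{D^\pm}\le y^\pm\le2Q^{D^\pm}.
\end{equation}
Indeed, if $I$ lies on one side of $K$, then $p$ or $q$ vanishes on $I$ and $0\le y^\pm-Q^{D^\pm}\le1$. Otherwise $D^-=0$ and $y^-=1$, while $y^+$ lies between $Q^{D(a)}+Q^{D(b)}-1$ and $Q^{D(a)}+Q^{D(b)}$.

\emph{Transfer.} Add $\phi(K)$ to $t$. Then, for $j=K+M,\dots,1$, perform
\[
y\leftarrow Q^j-R(Q^j-y),\qquad t\leftarrow t-c_jQ^{-j}y.
\]
In step $j$ the endpoints of $y$ become $\min(y^\pm,Q^j)$, with $y^\pm$ as in \eqref{eq:code}. After multiplication by $Q^{-j}$, an endpoint equals $1$ if $D^\pm\ge j$ and lies in $[0,2/Q]$ otherwise. We have $\sum_{j\le k}c_j=\phi(K)-\phi(K-k)$ and $2\sum_jc_j/Q=\frac12$. So the final endpoints of $t$ are
\[
\phi(E^-)+\phi(K-D^+)\qquad\text{and}\qquad\phi(E^+)+\phi(K-D^-),
\]
each decreased by a number in $[0,\frac12]$.

\emph{Decoding.} The first expression equals $\phi(N_K^-)$. Indeed, if $a\ge2K$, then $D^+=K$ and $N_K^-=E^-$. Otherwise $E^-=0$ and $N_K^-=K-D^+$. The second expression equals $\phi(N_K^+)$ if $b\le2K$. If $b>2K$, then $E^+$ and $K-D^-$ are nonnegative with maximum $N_K^+$, so it lies between $\phi(N_K^+)$ and $2\phi(N_K^+)$. Thus the lower and upper endpoints of $t$ lie in $J_k$ for $k=N_K^-$ and $k=N_K^+$, respectively, where
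\[
J_k=\big[\phi(k)-\tfrac12,\ \phi(k)+R(\phi(k))\big].
\]
These intervals are disjoint and ordered by $k$. Discard $y$, and use Lemma~\ref{lem:monotone}(b) to apply a monotone gate that equals $k$ on $J_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oneinput}]
Call an integer-valued function on a finite set of consecutive integers a \emph{walk} if adjacent values differ by at most one. A walk maps sets of consecutive integers onto such sets. Hence the walks that have an exact two-register program are closed under composition. They include monotone walks, by Lemma~\ref{lem:monotone}(b) and negation, and restrictions of crimps, by Lemma~\ref{lem:crimp}.

We use induction on the size of the domain of $F$. For non-monotone $F$ it suffices to find a non-injective walk $h$ that has an exact program and on whose fibers $F$ is constant. Then $F=G\circ h$, where $G$ has a smaller domain. Moreover $G$ is a walk, since any two adjacent values of $h$ are taken at some pair of adjacent points.

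If $F(k)=F(k+1)$ for some $k$, let $h$ be a monotone walk that identifies only these two points. Otherwise all steps are $\pm1$. Choose a shortest maximal monotone run of $F$, and let $K$ be its length. After reflecting the domain if necessary, it is not the first run. Translate it to $[K,2K]$. The preceding run has length at least $K$, so $F(k)=F(2K-k)$ for $0\le k\le K$. If there is a following run, it too has length at least $K$, so $F(2K+k)=F(2K-k)$ for these $k$. Thus $F$ is constant on the fibers of $h=N_K$ within its domain.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pinwheel}]
In the plane of the first two coordinates, consider the two families of segments
\[
\{\pm([0,2]\times\{1\})\}\qquad\text{and}\qquad\{\pm(\{-1\}\times[0,2])\}.
\]
The four segments are disjoint, so some continuous $f$ equals $-1$ on one family and $1$ on the other. Each segment meets the convex hull of the other family. Up to sign, this is because $(1,0)$ is the midpoint of $(2,1)$ and $(0,-1)$, and $(0,1)$ is the midpoint of $(-1,2)$ and $(1,0)$.

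A $\frac12$-certified approximation has negative upper bounds on one family, which we call low, and positive lower bounds on the other, which we call high. Among all networks of the stated form with this property, for either choice of the low family, take one with minimal $L$. No affine function has the property, so $L\ge1$ and $\alpha\ne0$. Negating the output if necessary, assume $\alpha>0$.

The bounds of $t_L$ are nonnegative, so $\mu<0$ on the low family and on its convex hull. Hence $\mu$ has a negative minimum on each high segment, and the lower bound of $t_L$ is positive there. Removing the last ReLU therefore leaves the bounds on high segments unchanged, and it does not increase the upper bounds on low segments. Merging $\alpha\mu_L$ with $\mu$ only tightens the bounds. This contradicts the minimality of $L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rough}]
We use the function of Takagi--van der Waerden type
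\[
\sigma(z)=\sum_{k\ge0}4^{-k}\operatorname{dist}(100^kz,\ZZ).
\]
It is continuous, non-constant and $1$-periodic, so it is not a polynomial. We claim that any two intervals of length $100\gamma$ separated by a gap of length $\gamma>0$ have intersecting images.

This is clear if $100\gamma\ge1$. Otherwise choose $k\ge0$ with $\gamma\le100^{-k}\le100\gamma$, and take the two subintervals of length $100^{-k}$ next to the gap. On each, the $k$-th summand takes the values $0$ and $4^{-k}/2$. Both lie in a window of length at most $3\cdot100^{-k}$, on which the sum of the other terms varies by at most
\[
3\cdot100^{-k}\sum_{j<k}25^j+\tfrac12\sum_{j>k}4^{-j}\le4^{-k}\big(\tfrac18+\tfrac16\big)<\tfrac12\,4^{-k}.
\]
Let $r$ be the maximum of that sum on the window. On each subinterval $\sigma$ takes a value at most $r$ and a value at least $r$. So both images contain $r$, which proves the claim.

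Let $I_0=[-100,0]$ and $I_1=[1,101]$. By the claim, every neuron in the first hidden layer of a $\sigma$-network has intersecting intervals on $I_0$ and $I_1$; this is trivial if its input weight is zero. The two boxes in that layer thus share a point, and by soundness so do $n^\sharp(I_0)$ and $n^\sharp(I_1)$. Hence no network with a hidden layer is a $\frac14$-certified approximation of a continuous function equal to $0$ on $I_0$ and to $1$ on $I_1$. No affine function approximates it within $\frac14$ either.
\end{proof}

\end{document}
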